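# Learning Where to Sample Features: Tight Capacity Bounds for Gaussian Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

When each feature is described by $k$ meta-features, one can select features by drawing them from a window in meta-feature space and tuning the centre of the window on the training set. We determine how much this tuning can overfit. The features are bounded and otherwise arbitrary, the centre ranges over a ball of radius $R=r\sqrt k$, and the margin is $\gamma\le\min(1,R)/4$. For the standard Gaussian window, in the limit of many drawn features, the worst-case fat-shattering dimension of their average is $\Theta(\Gamma)$, where

$$\Gamma=\min\left\{\frac{R^2}{\gamma^2},\; k\ln\left(2+r+\frac{\ln(1/\gamma)}{\ln(2+1/r)}\right)\right\}.$$

With trained linear weights of unit norm it is $\Theta(\gamma^{-2}+\Gamma)$. The cost of tuning is thus doubly logarithmic in $1/\gamma$, where earlier bounds are logarithmic or polynomial. The lower bounds hold for every window whose coordinates have second moment at most one, so the Gaussian is optimal among these up to a constant factor. If enough features are drawn, the upper bounds give generalization bounds for any search over centres. For averaging classifiers, we show that sufficiently long runs of the Mufasa algorithm can attain them.

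**Keywords:** feature selection, meta-features, fat-shattering dimension, margin bounds

## 1. Introduction

A learner that can construct infinitely many features cannot examine them one at a time. Krupka, Navot and Tishby (2008) proposed describing each feature by a few properties, called *meta-features*, and searching over those instead. In their algorithm, *Mufasa*, a point $u$ in meta-feature space defines a distribution $p(v|u)$ over features. The algorithm draws $n$ features from it, evaluates them on the training set and moves $u$.

Their generalization bound charges $\min(J\ln2,\ln(J|MF|))$ for a search of $J$ steps, where $|MF|$ is the number of possible values of $u$. For continuous meta-features the charge is linear in $J$, and the bound eventually becomes vacuous. The bound also ignores the shape of $p(v|u)$, which is left to the user. Yet nearby values of $u$ produce nearly the same distribution, so even an unlimited search should have a finite cost.

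In this paper we ask how small that cost can be made. We consider distributions $p(v|u)=p(v-u)$, where $p$ is a fixed *window* whose coordinates have second moment at most one, and $\|u\|\le R$. The features take values in $[-1,1]$ and need not depend continuously on their meta-features. With $\Gamma$ as in the abstract, we prove the following.

1. For the Gaussian window, in the limit of many drawn features, the fat-shattering dimension at margin $\gamma$ is $O(\Gamma)$ if the features are averaged. It is $O(\gamma^{-2}+\Gamma)$ if they are combined with weights of unit norm, as in a support vector machine (SVM).
2. For $\gamma\le\min(1,R)/4$, no window improves either bound by more than a constant factor in the worst case.
3. The shape of the window matters. For $R=\sqrt k$ and small $\gamma$, averaging over a Gaussian costs $\Theta(k\ln\ln(1/\gamma))$. Averaging over a box of the same variance costs $\Omega(k\ln(1/\gamma))$.
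4. With the Gaussian window, $m$ training instances and $n\gtrsim\gamma^{-2}\ln(mJ)$, the average selected by any search has generalization gap $O(\sqrt{(\Gamma+1)/m})$ at constant confidence. For $\gamma\le\min(1,R)/16$ and $m\ge\Gamma$, sufficiently long runs of Mufasa can have an expected gap of this order with every window.

Section 2 sets up the framework. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 applies them to Mufasa with finitely many features, and Section 6 compares windows. Section 7 discusses the limits of the results.

### 1.1 Related Work

The bound of Krupka et al. (2008) counts the outcomes of the comparisons made during the search. Labiad et al. (2025) use such counts for a wide range of black-box optimizers.

Two known methods give bounds that do not depend on the search. First, the average over a Gaussian window is a majority vote under a Gaussian posterior. PAC-Bayesian margin bounds (Langford et al., 2001; Biggs and Guedj, 2022) and their Rademacher versions (Meir and Zhang, 2003) therefore apply, and the latter give complexity $R^2/\gamma^2$. Second, Gaussian noise turns a Euclidean cover of the centres into a cover in total variation, as in Pour and Ashtiani (2022). This gives $O(k\ln(2+R/\gamma))$. Table 1 compares these bounds with ours. Since our features are arbitrary, our upper bound also applies to the Gaussian vote of any bounded predictor with $k$ real parameters.

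| Regime | Better of the two earlier bounds | True order |
|---|---|---|
| $r\le\gamma\le\min(1,R)/4$ | $R^2/\gamma^2$ | $R^2/\gamma^2$ |
| $R=1$, $\gamma=k^{-10}$, $k\ge2$ | $k\ln k$ | $k$ |
| $R=\sqrt k$, $\gamma\to0$ | $k\ln(k/\gamma)$ | $k\ln\ln(1/\gamma)$ |

*Table 1: Worst-case fat-shattering dimension of the average over a Gaussian window.*

Tuning the distribution of random features is a form of kernel learning (Sinha and Duchi, 2016). Srebro and Ben-David (2006) showed that, up to logarithms, the pseudodimension of a kernel family and the term $\gamma^{-2}$ enter the sample complexity additively. Our bound is additive too. It has no extra logarithms and makes no assumption on the pseudodimension.

Several ingredients of our proofs are borrowed. Combining polynomial approximation with a count of sign patterns goes back to Warren (1968). Belkin (2018) used approximation theory to limit the fat-shattering dimension of smooth kernel classes. We use mutual information in the manner of Xu and Raginsky (2017), with noise added only for the analysis, as in Neu et al. (2021). Trained weights are handled by online gradient descent (Zinkevich, 2003) and averaging of its iterates (Cesa-Bianchi et al., 2004). The lower bound combines the classical shattering of points by sinusoids (Vapnik, 1995) with superoscillation (Berry, 1994). The step that makes the upper bound tight in all parameters is Lemma 3, a polynomial approximation whose error does not depend on $k$.

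## 2. Framework and Notation

Let $\mathcal S$ be the instance space. Each vector $v\in\mathbb R^k$ of meta-feature values has a feature $f_v:\mathcal S\to[-1,1]$, and $f_v(x)$ is jointly measurable in $(v,x)$. We make the usual assumption that the suprema below are measurable. The centre $u$ lies in $\mathcal U=\{u:\|u\|\le R\}$, where $R>0$, and $r=R/\sqrt k$. The letters $C,c$ denote positive absolute constants, which may change from line to line.

**Definition 1** *A* window *is a probability density $p$ on $\mathbb R^k$ with $\int z_i^2p(z)\,dz\le1$ for every $i$. It defines $p(v|u)=p(v-u)$. The* Gaussian window *is the density of $N(0,I_k)$.*

A draw $F=(v_1,\dots,v_n)$ of independent points from $p(\cdot|u)$ gives the functions

$$a_F(x)=\frac1n\sum_{j}f_{v_j}(x),\qquad h_{F,w}(x)=\frac1n\sum_jw_jf_{v_j}(x),\quad\text{where }\ \frac1n\sum_jw_j^2\le1 .$$

We classify by their signs. The first is a plain vote. The second is a linear classifier, scaled so that the feature vector and the weight vector have norm at most one.

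Write $\mathbb E_u$ for expectation over $V\sim p(\cdot|u)$. In the limit of many features these functions become

$$a_u(x)=\mathbb E_uf_V(x),\qquad h_{u,w}(x)=\mathbb E_u\,w(V)f_V(x),\quad\text{where }\ \mathbb E_uw(V)^2\le1 .$$

Let $\mathcal A=\{a_u\}$ and $\mathcal L=\{h_{u,w}\}$, with $u$ ranging over $\mathcal U$. Note that $\mathcal A\subseteq\mathcal L$.

**Definition 2** *A class $\mathcal H$* $\gamma$-shatters *$x_1,\dots,x_d$ with thresholds $\tau_1,\dots,\tau_d$ if for every $\sigma\in\{\pm1\}^d$ some $h_\sigma\in\mathcal H$ satisfies $\sigma_i(h_\sigma(x_i)-\tau_i)\ge\gamma$ for all $i$. The largest such $d$ is $\mathrm{fat}_{\mathcal H}(\gamma)$.*

For $\gamma\in(0,1]$ put

$$\Lambda(\gamma)=\ln\left(2+r+\frac{\ln(1/\gamma)}{\ln(2+1/r)}\right),\qquad\Gamma(\gamma)=\min\left\{\frac{R^2}{\gamma^2},\,k\Lambda(\gamma)\right\}.$$

Since $\ln(a+b)\le\ln a+b/a$ and $\Lambda\ge\ln2$, we have

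$$\Lambda(\varepsilon\gamma)\le\Lambda(\gamma)\log_2(2/\varepsilon)\qquad(0<\varepsilon\le1).\tag{1}$$

## 3. Upper Bounds for the Gaussian Window

In this section the window is Gaussian and $Z\sim N(0,I_k)$. The idea is to reveal a noisy copy $\tilde u=u+sZ$ of the centre. The copy carries little information about $u$. Once it is known, every classifier is close to a polynomial of low degree in $u$, and polynomials of degree $D$ can shatter only $O(k\ln(2D))$ points.

### 3.1 Approximation around a Noisy Centre

**Lemma 3** *Let $\varphi:\mathbb R^k\to[-1,1]$ be measurable and let $\Phi(u)=\mathbb E\varphi(u+Z)$. Let $0<s\le1/2$ and let $D\ge1$ be an integer. There is a function $Q(\tilde u,u)$, which for each $\tilde u$ is a polynomial in $u$ of degree less than $D$, such that for every $u\in\mathbb R^k$*

$$\mathbb E\big(Q(u+sZ,u)-\Phi(u)\big)^2\le(2s)^{2D}.$$

**Proof** The function $G(b,\rho)=\mathbb E\varphi(b+\sqrt{1-\rho^2}\,Z)$ is smooth on $\mathbb R^k\times(-1,1)$. Define

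$$Q(\tilde u,u)=\sum_{j=0}^{D-1}\frac1{j!}\,\frac{d^j}{dt^j}\,G\big(\tilde u+t(u-\tilde u),\,(1-t)s\big)\Big|_{t=0}.$$

The $j$th term is a $j$th directional derivative of $G$ at $(\tilde u,s)$, in the direction $(u-\tilde u,-s)$. It is therefore a polynomial of degree at most $j$ in $u$.

Now fix $u$, and put $\tilde u=u+sz$ and $g=\varphi(u+\cdot)$. With $\rho=(1-t)s$, the function being differentiated is

$$G(u+\rho z,\rho)=\mathbb E\,g\big(\rho z+\sqrt{1-\rho^2}\,Z\big).$$

This is the Gaussian noise operator applied to $g$. Let $g=\sum_{\ell\ge0}g_\ell$ be the orthogonal decomposition by Hermite degree in $L_2(N(0,I_k))$. Then $g_0=\Phi(u)$ and $\sum_\ell\|g_\ell\|^2\le1$. The noise operator multiplies $g_\ell$ by $\rho^\ell$ (O'Donnell, 2014, Chapter 11).

The power series $\sum_\ell\rho^\ell g_\ell$ converges in $L_2$ for $|\rho|<1$, so it can be differentiated term by term. Its $L_2$ derivatives agree almost everywhere with the pointwise ones, because a sequence that converges in $L_2$ has a subsequence that converges almost everywhere. Hence, for almost every $z$,

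$$Q(u+sz,u)=\sum_{\ell\ge0}s^\ell g_\ell(z)\sum_{j=0}^{D-1}(-1)^j\binom\ell j .$$

The inner sum is $1$ for $\ell=0$. For $\ell\ge1$ it is $(-1)^{D-1}\binom{\ell-1}{D-1}$, which vanishes for $\ell<D$ and has absolute value at most $2^\ell$. By orthogonality, the mean square error is at most $\sum_{\ell\ge D}(2s)^{2\ell}\|g_\ell\|^2\le(2s)^{2D}$. ■

The expansion moves the point and the amount of smoothing together. This keeps the Hermite components orthogonal, and it is why $k$ does not appear in the error.

### 3.2 Counting Sign Patterns

We use the following form of Warren's theorem.

**Theorem 4** (Warren, 1968; Goldberg and Jerrum, 1995) *If $d\ge k$ and $D\ge1$, then $d$ real polynomials of degree at most $D$ in $k$ variables realize at most $(8eDd/k)^k$ sign vectors in $\{-1,0,1\}^d$.*

**Lemma 5** *Suppose $x_1,\dots,x_d$ are $\gamma$-shattered by functions $h_\sigma$ with centres $u_\sigma\in\mathcal U$. Let $\sigma$ be uniform and let $\Omega$ be an auxiliary random variable, with $\sigma,Z,\Omega$ independent. Put $\tilde u=u_\sigma+sZ$, where $s>0$.*

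*Suppose each value of $(\tilde u,\Omega)$ determines $M$ lists, each consisting of $d$ polynomials on $\mathbb R^k$ of degree at most $D$. Suppose one of these lists, $(P_1,\dots,P_d)$, can be chosen as a function of $(\sigma,\tilde u,\Omega)$ so that*

$$\frac1d\sum_i\mathbb E\,|P_i(u_\sigma)-h_\sigma(x_i)|\le\frac\gamma{10}.\tag{2}$$

*Then $d\le3k\ln(1+r^2/s^2)+6\ln M+6k\ln(48D)$.*

**Proof** We may assume $d\ge k$. Let $\hat\sigma_i=1$ if $P_i(u_\sigma)>\tau_i$, and $\hat\sigma_i=-1$ otherwise. If $\hat\sigma_i\ne\sigma_i$, then $|P_i(u_\sigma)-h_\sigma(x_i)|\ge\gamma$. By (2), the average over $i$ of $\Pr[\hat\sigma_i\ne\sigma_i]$ is at most $0.1$.

The binary entropy of $0.1$ is less than $0.33$ nats. Subadditivity and concavity of entropy give $H(\sigma|\hat\sigma)\le0.33d$. Therefore

$$\frac d3\le I(\sigma;\hat\sigma)\le I(\sigma;\tilde u,\Omega)+H(\hat\sigma\,|\,\tilde u,\Omega).$$

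The first term on the right equals $I(\sigma;\tilde u)$. We have $\mathbb E\|\tilde u\|^2\le k(r^2+s^2)$, and the Gaussian maximizes differential entropy for a given second moment. So this term is at most $\frac k2\ln(1+r^2/s^2)$.

By Theorem 4, the second term is at most $\ln M+k\ln(8eDd/k)$. The inequality $\ln(et)\le t/6+\ln6$ gives $k\ln(8eDd/k)\le d/6+k\ln(48D)$. Rearranging proves the claim. ■

### 3.3 Fat-shattering Dimension of Joint Selection and Classification

The next lemma supplies the term $R^2/\gamma^2$. Its argument is standard (see Meir and Zhang, 2003).

**Lemma 6** *For any $x_1,\dots,x_d$ and uniform $\sigma\in\{\pm1\}^d$,*

$$\mathbb E\sup_{h\in\mathcal A}\sum_i\sigma_ih(x_i)\le R\sqrt d,\qquad\mathbb E\sup_{h\in\mathcal L}\sum_i\sigma_ih(x_i)\le\sqrt{2(R^2+1)d}.$$

**Proof** Let $X(v)=\sum_i\sigma_if_v(x_i)$. For each $v$ we have $\mathbb E_\sigma e^{\lambda X(v)}\le e^{\lambda^2d/2}$. Averaging this over $\lambda\sim N(0,1/(2d))$ gives $\mathbb E_\sigma e^{X(v)^2/(4d)}\le\sqrt2$.

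The relative entropy of $p(\cdot|u)$ with respect to $p(\cdot|0)$ is at most $R^2/2$. The variational formula for relative entropy thus gives, for bounded $\psi$,

$$\sup_{u\in\mathcal U}\mathbb E_u\psi\le R^2/2+\ln\mathbb E_0e^\psi.$$

Take $\psi=RX/\sqrt d$, average over $\sigma$ and apply Jensen's inequality. This gives the first bound. Taking $\psi=X^2/(4d)$ gives $\mathbb E_\sigma\sup_u\mathbb E_uX^2\le2d(R^2+\ln2)$. The second bound follows, since $\mathbb E_u[wX]\le(\mathbb E_uX^2)^{1/2}$. ■

The three lemmas yield our upper bound.

**Theorem 7** *For the Gaussian window, any features with values in $[-1,1]$, and any $\gamma\in(0,1]$,*

$$\mathrm{fat}_{\mathcal A}(\gamma)\le C\,\Gamma(\gamma),\qquad\mathrm{fat}_{\mathcal L}(\gamma)\le C\big(\gamma^{-2}+\Gamma(\gamma)\big).$$

**Proof** Let $x_1,\dots,x_d$ be $\gamma$-shattered. The corresponding expectation in Lemma 6 is then at least $\gamma d$. So $d\le R^2/\gamma^2$ for $\mathcal A$, and $d\le2(R^2+1)/\gamma^2$ for $\mathcal L$. It remains to prove the bounds with $k\Lambda(\gamma)$ in place of $\Gamma(\gamma)$.

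Let $s=\min(r,1)/4$, and let $D$ be the least integer with $(2s)^D\le\gamma^2/220$. Since $\ln\frac1{2s}\ge\frac12\ln(2+1/r)$, we have

$$D\le9+\frac{4\ln(1/\gamma)}{\ln(2+1/r)},\qquad\frac rs=4\max(1,r).$$

The conclusion of Lemma 5 therefore becomes

$$d\le Ck\Lambda(\gamma)+6\ln M.\tag{3}$$

*The class $\mathcal A$.* Apply Lemma 3 to $\varphi(v)=f_v(x_i)$ to obtain $Q_i$. The single list $P_i=Q_i(\tilde u,\cdot)$ satisfies (2). So (3) holds with $M=1$.

*The class $\mathcal L$.* Here the weights may depend arbitrarily on the centre, so we first replace them by a short kernel expansion. Fix $\sigma$ and let $w$ be the weight function of $h_\sigma$. In $L_2(p(\cdot|u_\sigma))$, let $\xi_i$ be the function $v\mapsto f_v(x_i)$. Then $\|w\|\le1$, $\|\xi_i\|\le1$ and $h_\sigma(x_i)=\langle w,\xi_i\rangle$.

Let $T=\lceil400/\gamma^2\rceil$ and $\eta=T^{-1/2}$. Let $\Omega=(i_1,\dots,i_T)$ consist of independent uniform indices in $\{1,\dots,d\}$. Define

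$$w_1=0,\qquad w_{t+1}=w_t+\eta\, b_t\,\xi_{i_t},$$

where $b_t\in\{\pm1\}$ is the sign of $\langle w-w_t,\xi_{i_t}\rangle$, with zero counted as positive. Then

$$\|w-w_{t+1}\|^2\le\|w-w_t\|^2-2\eta\,|\langle w-w_t,\xi_{i_t}\rangle|+\eta^2 .$$

Summing gives $\frac1T\sum_t|\langle w-w_t,\xi_{i_t}\rangle|\le T^{-1/2}\le\gamma/20$. The index $i_t$ is independent of $w_t$. By convexity, the average $\bar w=\frac1T\sum_{t\le T}w_t$ satisfies

$$\frac1d\sum_i\mathbb E_\Omega|\langle\bar w,\xi_i\rangle-h_\sigma(x_i)|\le\frac\gamma{20}.\tag{4}$$

We can write $\bar w=\sum_t\alpha_t\xi_{i_t}$ with $\alpha_t=\eta b_t(T-t)/T$. These coefficients satisfy $\sum_t|\alpha_t|\le\sqrt T/2\le11/\gamma$.

Each kernel entry $\langle\xi_j,\xi_i\rangle$ is the Gaussian average, at centre $u_\sigma$, of the bounded function $v\mapsto f_v(x_j)f_v(x_i)$. Let $Q_{ji}$ be the approximation that Lemma 3 gives for this function, and set

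$$P_i=\sum_t\alpha_tQ_{i_t,i}(\tilde u,\cdot).$$

Given $(\tilde u,\Omega)$, this list is determined by $b_1,\dots,b_T$, so $M=2^T$. Given $(\sigma,\Omega)$, the coefficients $\alpha_t$ are fixed and $Z$ is still standard Gaussian. Lemma 3 then gives

$$\mathbb E\,|P_i(u_\sigma)-\langle\bar w,\xi_i\rangle|\le\frac{11}\gamma(2s)^D\le\frac\gamma{20}.$$

Together with (4), this proves (2). Now (3) gives $d\le Ck\Lambda(\gamma)+6T\ln2$. ■

## 4. Lower Bounds for Every Window

In this section $p$ is any window and $Z\sim p$. We store several labels in each coordinate of the centre. The first lemma encodes labels in one angle.

**Lemma 8** *For every $\sigma\in\{\pm1\}^\ell$ there is $\theta\in[0,\pi]$ such that $\sigma_j\cos(4^{j-1}\theta)\ge1/2$ for $j=1,\dots,\ell$.*

**Proof** On the real line, the $j$th condition holds on closed intervals of length $\lambda_j=\frac{2\pi}34^{1-j}$ that repeat with period $3\lambda_j$. Every closed interval of length $\lambda_{j-1}=4\lambda_j$ contains one of them. So we can choose nested intervals and a point $\theta$ common to all of them. Periodicity and evenness let us move $\theta$ into $[0,\pi]$. ■

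The second lemma says that no window can suppress low frequencies. For a finite sum $G(t)=\sum_\omega c_\omega e^{\mathrm i\omega t}$, write $\|G\|_*=\sum_\omega|c_\omega|$. This norm is submultiplicative. Call $G$ *admissible* if it is real, its frequencies lie in $[-1,1]$, and $\|G\|_*\le1/2$.

**Lemma 9** *For every admissible $G$ and every coordinate $i$, there is a continuous $\varphi:\mathbb R\to[-1,1]$ with $\mathbb E\varphi(t+Z_i)=G(t)$ for all $t$.*

**Proof** Let $\chi(\omega)=\mathbb Ee^{\mathrm i\omega Z_i}$. For $|\omega|\le1$ we have $|\chi(\omega)|\ge\mathbb E\cos(\omega Z_i)\ge1-\omega^2/2\ge1/2$. Take $\varphi(t)=\mathrm{Re}\sum_\omega c_\omega e^{\mathrm i\omega t}/\chi(\omega)$. ■

**Theorem 10** *For every window and every $0<\gamma\le\min(1,R)/4$, there are features with values in $[-1,1]$ on a finite instance space such that, with zero thresholds,*

- *$\mathcal A$ $\gamma$-shatters at least $\Gamma(\gamma)/32$ points, and*
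- *$\mathcal L$ $\gamma$-shatters at least $(\gamma^{-2}+\Gamma(\gamma))/34$ points.*

**Proof** Suppose admissible functions $G_1,\dots,G_\ell$ realize all $2^\ell$ sign patterns with margin $\gamma$ as $t$ ranges over $[-r,r]$. Take instances $(i,j)$ with $i\le k$ and $j\le\ell$. Put $f_v(i,j)=\varphi_{ij}(v_i)$, where $\varphi_{ij}$ is given by Lemma 9 for $G_j$ and coordinate $i$. Then $a_u(i,j)=G_j(u_i)$. Since $[-r,r]^k\subseteq\mathcal U$, the class $\mathcal A$ shatters $k\ell$ points. We use this scheme in three ways.

*(a) One label per coordinate.* The function $G(t)=\frac12\sin t$ is admissible, and $\pm G(\pm4\gamma)\ge\gamma$. Use only

$$k_0=\min\{k,\lfloor R^2/(16\gamma^2)\rfloor\}$$

coordinates, and set the others to zero. The required centres then lie in $\mathcal U$, so $k_0$ points are shattered.

*(b) A wide range of centres.* For all $j\ge1$ with $4^{j-1}\le r/\pi$, take $G_j(t)=\frac12\cos(4^{j-1}\pi t/r)$. These functions are admissible. Lemma 8, with $t=r\theta/\pi$, gives every pattern with margin $1/4$. So at least $k\log_4(r/\pi)$ points are shattered.

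*(c) A small margin.* Let $\rho=\min(r,1)$ and $B=\ln\frac1{4\gamma}\big/\ln\frac6\rho$, and suppose $B\ge1$. Let $D=4^{\ell-1}$ be the largest power of four with $D^2\le B$, so that $\ell\ge\log_{16}B$. With $T_a$ the Chebyshev polynomial of degree $a$, put

$$X(t)=\frac{2D}\rho\sin\frac tD,\qquad G_j(t)=2\gamma\,T_{4^{j-1}}(X(t))\quad(j\le\ell).$$

The frequencies of $G_j$ are at most $4^{j-1}/D\le1$ in absolute value. We have $\|X\|_*=2D/\rho$, and the recurrence $T_{a+1}(X)=2XT_a(X)-T_{a-1}(X)$ gives $\|T_a(X)\|_*\le(6D/\rho)^a$. Since $D\le6^{D-1}$,

$$\|G_j\|_*\le2\gamma(6D/\rho)^D\le2\gamma(6/\rho)^{D^2}\le1/2 .$$

So each $G_j$ is admissible.

The function $X$ is odd and $X(\rho)\ge1$. Hence for every $\theta$ some $t\in[-\rho,\rho]$ has $X(t)=\cos\theta$. At that point $G_j(t)=2\gamma\cos(4^{j-1}\theta)$. By Lemma 8, at least $k\log_{16}B$ points are shattered.

*Combining the constructions.* If $R^2/(16\gamma^2)<k$, then (a) gives at least $R^2/(32\gamma^2)$ points, because $R\ge4\gamma$. Otherwise the best construction gives at least $k\ell^*$ points, where

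$$\ell^*=\max\{1,\ \log_4(r/\pi),\ \log_{16}\max(1,B)\}.$$

From $6/\rho\le(2+1/r)^3$ we get $\ln(1/\gamma)/\ln(2+1/r)\le2+3B$. Therefore

$$\Lambda(\gamma)\le\ln\big(4+\pi4^{\ell^*}+3\cdot16^{\ell^*}\big)\le5\ell^* .$$

This proves the claim for $\mathcal A$.

*Trained weights.* Let $q$ be the largest power of two with $q\le\gamma^{-2}$. Partition $\mathbb R^k$ into $q$ cells of equal mass under $p$. Add $q$ new instances $x_1,\dots,x_q$. For $v$ in cell $j$, let $f_v(x_i)$ be entry $(i,j)$ of a Hadamard matrix of order $q$.

The functions $\xi_i:v\mapsto f_v(x_i)$ are orthonormal in $L_2(p)$. With $w=q^{-1/2}\sum_i\sigma_i\xi_i$ we get $h_{0,w}(x_i)=\sigma_iq^{-1/2}$, so the new instances are $\gamma$-shattered. Since $\mathcal A\subseteq\mathcal L$, the class $\mathcal L$ shatters at least $\max\{\gamma^{-2}/2,\Gamma/32\}\ge(\gamma^{-2}+\Gamma)/34$ points. ■

## 5. Generalization Bounds for Mufasa

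We now return to finitely many features. Let $S$ be a sample of $m\ge2$ independent examples from a distribution $\mathcal D$ on $\mathcal S\times\{\pm1\}$. Write $er_{\mathcal D}(h)=\Pr[yh(x)\le0]$, and let $\hat{er}^\gamma_S(h)$ be the fraction of training examples with $yh(x)<\gamma$.

A *search of $J$ steps* works as follows. At step $j$ it chooses $u_j\in\mathcal U$, using the sample and the earlier steps in any way. It then makes a fresh draw $F_j$ of $n$ features from $p(\cdot|u_j)$.

Mufasa is one such search. It keeps the draw of highest quality seen so far, and returns that draw at the end. To choose its next centre, it adds isotropic Gaussian noise of fixed variance to the centre of the best draw and moves to the nearest point of $\mathcal U$.

### 5.1 A Bound for Any Search

The first lemma turns Theorem 7 into a margin bound without multiplying $\Gamma$ by a logarithm. The second compares a finite draw with its limit. Both are proved in Appendix A.

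**Lemma 11** *Fix $\gamma\in(0,1]$ and $\delta\in(0,1)$. For the Gaussian window, with probability at least $1-\delta$, every $h\in\mathcal A$ satisfies*

$$\Pr_{\mathcal D}[yh(x)\le\gamma/4]\le\hat{er}_S^{3\gamma/4}(h)+C\sqrt{\frac{\Gamma(\gamma)+\ln(1/\delta)}m}.$$

*The same holds for $\mathcal L$ with $\Gamma(\gamma)+\gamma^{-2}\ln^3m$ in place of $\Gamma(\gamma)$.*

**Lemma 12** *Fix a centre $u$, a probability measure $\mu$ on $\mathcal S$, a number $q\ge2$ and $\delta\in(0,1)$. Let $\varepsilon=C\sqrt{(q+\ln(1/\delta))/n}$. With probability at least $1-\delta$ over a draw $F$ from $p(\cdot|u)$, both of the following hold in the norm of $L_q(\mu)$:*

- *$a_F$ is within $\varepsilon$ of $a_u$;*
- *every $h_{F,w}$ is within $2\sqrt\varepsilon$ of some $h_{u,w'}\in\mathcal L$.*

**Theorem 13** *Fix $\gamma\in(0,1]$ and $\delta\in(0,1)$, and run any search of $J$ steps with the Gaussian window.*

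*(a) If $n\ge C\gamma^{-2}\ln(mJ/\delta)$, then with probability at least $1-\delta$, for all $j\le J$,*

$$er_{\mathcal D}(a_{F_j})\le\hat{er}^\gamma_S(a_{F_j})+C\sqrt{\frac{\Gamma(\gamma)+\ln(2/\delta)}m}.$$

*(b) If $n\ge C\gamma^{-4}\ln(mJ/\delta)$, then with probability at least $1-\delta$, for all $j\le J$ and all $w$ with $\frac1n\sum_iw_i^2\le1$,*

$$er_{\mathcal D}(h_{F_j,w})\le\hat{er}^\gamma_S(h_{F_j,w})+C\sqrt{\frac{\gamma^{-2}\ln^3m+\Gamma(\gamma)+\ln(2/\delta)}m}.$$

**Proof** Let $\mu$ be the equal mixture of the true and empirical distributions of $x$, and let $q=2+\ln m$. At each step, condition on $S$, the earlier steps and $u_j$, and apply Lemma 12 with failure probability $\delta/(2J)$.

By a union bound and the assumption on $n$, the following holds with probability at least $1-\delta/2$. Each function $h$ in the statement has a counterpart $h'$, in $\mathcal A$ or $\mathcal L$ respectively, with $\|h-h'\|_{L_q(\mu)}\le\gamma/(4e)$.

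Markov's inequality gives $\mu(|h-h'|>\gamma/4)\le e^{-q}\le1/m$. Hence

$$er_{\mathcal D}(h)\le\Pr_{\mathcal D}[yh'(x)\le\gamma/4]+\frac2m,\qquad\hat{er}_S^{3\gamma/4}(h')\le\hat{er}_S^\gamma(h)+\frac2m.$$

Apply Lemma 11 with failure probability $\delta/2$, and absorb $4/m$ into the last term of the bound. ■

The length of the search appears only in the condition on $n$. For a fixed margin, it may be exponential in $n$.

### 5.2 A Matching Example

**Theorem 14** *Fix any window, any $0<\gamma\le\min(1,R)/16$, any $m\ge2$ and any positive step variance. Run Mufasa with quality $1-\hat{er}^\gamma_S(a_F)$, and let $F$ be its output. There are features, a distribution $\mathcal D$ and a number $J_0$ such that, for all $J\ge J_0$ and $n\ge\gamma^{-2}\ln(2m)$,*

$$\mathbb E\big[er_{\mathcal D}(a_F)-\hat{er}^\gamma_S(a_F)\big]\ge c\,\min\left\{1,\sqrt{\Gamma(\gamma)/m}\right\}.$$

**Proof** By Theorem 10 there are features for which $\mathcal A$ shatters $d\ge\Gamma(4\gamma)/32$ points $x_1,\dots,x_d$, with margin $4\gamma$ and zero thresholds. By (1), $\Gamma(4\gamma)\ge\Gamma(\gamma)/16$. Let $x$ be uniform on these points, and let $y$ be an independent fair sign. Every function then has error at least $1/2$.

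Let $N_i$ be the sum of the training labels at $x_i$, and let $\sigma_i$ be its sign, with zero counted as positive. The labeling $\sigma$ has training error $\frac12-\frac1{2m}\sum_i|N_i|$. With $\lambda=m/d$, we have $\mathbb EN_i^2=\lambda$ and $\mathbb EN_i^4\le\lambda+3\lambda^2$. Hölder's inequality gives

$$\mathbb E|N_i|\ge\frac{(\mathbb EN_i^2)^{3/2}}{(\mathbb EN_i^4)^{1/2}}\ge\frac\lambda{\sqrt{1+3\lambda}}.$$

So the expected training error of $\sigma$ is at most $\frac12-\frac\kappa4$, where $\kappa=\min\{1,\sqrt{d/m}\}$.

Each $a_u(x_i)$ is continuous in $u$, because translation is continuous in $L_1$. Thus, for every $\sigma$, the centres with $\sigma_ia_u(x_i)>3\gamma$ for all $i$ include a nonempty open subset of the interior of $\mathcal U$. There are finitely many $\sigma$, and $\mathcal U$ is bounded. Hence every Gaussian proposal lands in the relevant subset with probability at least some $\beta>0$, whatever the history.

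Suppose a proposal lands there. By Hoeffding's inequality, its draw $F'$ fails to satisfy $\sigma_ia_{F'}(x_i)\ge\gamma$ at some training point with probability at most $me^{-2n\gamma^2}\le1/2$. After one successful draw, the margin error of Mufasa's best draw is at most the training error of $\sigma$. Therefore

$$\mathbb E\,\hat{er}^\gamma_S(a_F)\le\tfrac12-\tfrac\kappa4+(1-\beta/2)^{J-1}.$$

Choose $J_0$ so that the last term is at most $\kappa/8$ for $J\ge J_0$. ■

The number $J_0$ does not depend on $n$. For $J\ge J_0$ and large $n$, Theorems 13(a) and 14 therefore apply to the same runs.

## 6. Choosing a Good Window

A simple way to sample features near a point is to sample uniformly from a box around it. Krupka et al. (2008, Section 8) use a discrete version of this choice. In a continuous meta-feature space, the sharp edges of the box let the average depend on fine details of the centre.

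**Theorem 15** *Let $p$ be uniform on $[-\sqrt3,\sqrt3]^k$, so that each coordinate has variance one. If $r\ge1$ and $0<\gamma\le1/5$, there are features with values in $[-1,1]$ for which*

$$\mathrm{fat}_{\mathcal A}(\gamma)\ge k\left\lfloor\log_4\frac1{5\gamma}\right\rfloor.$$

**Proof** Let $\ell=\lfloor\log_4\frac1{5\gamma}\rfloor$ and $\omega_j=4^j\cdot2\pi/(3\sqrt3)$. For $i\le k$ and $j\le\ell$, put $f_v(i,j)=\cos(\omega_jv_i)$. Since $4^j\equiv1\pmod3$, we have $\sin(\sqrt3\,\omega_j)=\sqrt3/2$. Hence

$$a_u(i,j)=\frac{\sin(\sqrt3\,\omega_j)}{\sqrt3\,\omega_j}\cos(\omega_ju_i)=\frac{3\sqrt3}{4\pi}\,4^{-j}\cos(\omega_ju_i).$$

In each coordinate take $u_i=\theta/\omega_1\in[0,1]$, with $\theta$ from Lemma 8. Every pattern is realized with margin at least $\frac{3\sqrt3}{8\pi}4^{-\ell}\ge4^{-\ell}/5\ge\gamma$. ■

Take $r=1$. Each time the margin is divided by four, the bound for the box gains $k$ points. With a Gaussian of the same variance, the whole capacity is $O(k\ln\ln(1/\gamma))$ as $\gamma\to0$. By Theorem 10, changing the shape of the window again can save only a constant factor in the worst case.

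## 7. Summary and Discussion

We determined the worst-case capacity of tuning a Gaussian sampling window, up to absolute constants, in the number of meta-features, the range of the centre and the margin. This cost adds to the usual $\gamma^{-2}$ of a large-margin linear classifier. Among translated windows with the same second-moment constraint, none has a smaller order of capacity.

The results have several limits. They compare windows by capacity, and say nothing about which window contains the best features for a given task. Theorem 13 needs $n$ to be large relative to the margin. We do not claim that the power $\gamma^{-4}$ or the factor $\ln^3m$ in its part (b) is optimal. Theorem 14 concerns long runs, and for short runs or few possible centres the bound of Krupka et al. (2008) can be smaller than ours.

Krupka et al. also suggest reducing redundancy by spreading the draw over many centres. The capacity of such mixtures, as a function of the number of components, is a natural next question.

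## Appendix A. Proofs for Lemmas 11 and 12

We use the standard Rademacher deviation bound (Bartlett and Mendelson, 2002), the symmetrization, contraction and Khintchine inequalities (Ledoux and Talagrand, 1991), and the following entropy bound.

**Theorem 16** (Mendelson and Vershynin, 2003) *There are absolute constants $C$ and $c\le1$ with the following property. For every class $\mathcal G$ of functions bounded by one, every probability measure $\mu$ and every $0<\varepsilon<1$, the covering number $N(\varepsilon)$ of $\mathcal G$ in $L_2(\mu)$ satisfies $\ln N(\varepsilon)\le C\,\mathrm{fat}_{\mathcal G}(c\varepsilon)\ln(2/\varepsilon)$.*

**Proof** (of Lemma 11) Let $\mathcal H$ be $\mathcal A$ or $\mathcal L$. Let $\psi$ equal $1$ on $(-\infty,\gamma/4]$, equal $0$ on $[3\gamma/4,\infty)$, and be linear in between. Put

$$\mathcal G=\{(x,y)\mapsto\psi(yh(x)):h\in\mathcal H\},\qquad\mathfrak R=\mathbb E\sup_{g\in\mathcal G}\frac1m\sum_i\sigma_ig(x_i,y_i).$$

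With probability at least $1-\delta$, the true mean of every $g\in\mathcal G$ exceeds its empirical mean by at most $2\mathfrak R+\sqrt{\ln(1/\delta)/(2m)}$. It therefore suffices to bound $\mathfrak R$, which we do in two ways.

First, $\psi$ is $(2/\gamma)$-Lipschitz. Contraction and Lemma 6 give $\mathfrak R\le CR/(\gamma\sqrt m)$ for $\mathcal A$, and $\mathfrak R\le C\sqrt{R^2+1}/(\gamma\sqrt m)$ for $\mathcal L$.

Second, $\psi$ is also monotone. Pulling each threshold back through $\psi$ shows that $\mathrm{fat}_{\mathcal G}(\varepsilon)\le\mathrm{fat}_{\mathcal H}(\varepsilon\gamma/2)$. For $\mathcal A$, Theorems 7 and 16 and inequality (1) give

$$\ln N(\varepsilon)\le Ck\Lambda(\gamma)\ln^2(2/\varepsilon)$$

for every empirical measure. For $\mathcal L$ there is an additional term $C(\varepsilon\gamma)^{-2}\ln(2/\varepsilon)$. Dudley's entropy integral, in truncated form (see Srebro et al., 2010), gives for every $\alpha\in[0,1]$

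$$\mathfrak R\le4\alpha+\frac C{\sqrt m}\,\mathbb E\int_\alpha^1\sqrt{\ln N(\varepsilon)}\,d\varepsilon .$$

For $\mathcal A$, taking $\alpha=0$ gives $\mathfrak R\le C\sqrt{k\Lambda(\gamma)/m}$. For $\mathcal L$, taking $\alpha=m^{-1/2}$ gives $\mathfrak R\le C\sqrt{(k\Lambda(\gamma)+\gamma^{-2}\ln^3m)/m}$. In each case the smaller of the two bounds on $\mathfrak R$ proves the claim. ■

**Proof** (of Lemma 12) Let $b$ range over the unit ball of the dual of $L_q(\mu)$, and put $g_b(v)=\int bf_v\,d\mu\in[-1,1]$. For $t=1,2$ define

$$\Delta_t=\sup_b\Big|\frac1n\sum_jg_b(v_j)^t-\mathbb E_u\,g_b(V)^t\Big|.$$

Symmetrization and contraction, followed by Khintchine's inequality at each instance, give

$$\mathbb E\Delta_t\le C\,\mathbb E\Big\|\frac1n\sum_j\sigma_jf_{v_j}\Big\|_{L_q(\mu)}\le C\sqrt{q/n}.$$

Changing one $v_j$ changes $\Delta_t$ by at most $2/n$. By the bounded differences inequality, $\Delta_1,\Delta_2\le\varepsilon$ with probability at least $1-\delta$. By duality, $\Delta_1=\|a_F-a_u\|_{L_q(\mu)}$, which proves the first claim.

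The sets $K_F=\{h_{F,w}\}_w$ and $K_u=\{h_{u,w'}\}_{w'}$ are convex. Their support functions at $b$ are $(\frac1n\sum_jg_b(v_j)^2)^{1/2}$ and $(\mathbb E_ug_b(V)^2)^{1/2}$, which differ by at most $\sqrt{\Delta_2}$. By the separation theorem, every $h\in K_F$ satisfies

$$\mathrm{dist}(h,K_u)=\sup_b\Big(\int bh\,d\mu-\sup_{h'\in K_u}\int bh'\,d\mu\Big)\le\sqrt{\Delta_2}\le\sqrt\varepsilon .$$

This proves the second claim. ■

## Appendix B. Notation Table

| Notation | Meaning | Sections |
|---|---|---|
| $k,\ n,\ m,\ J$ | numbers of meta-features, drawn features, examples and search steps | 2, 5 |
| $f_v$ | the feature with meta-feature vector $v$ | 2 |
| $p,\ u$ | the window and its centre | 2 |
| $\mathcal U,\ R,\ r$ | the ball of centres, its radius, and $R/\sqrt k$ | 2 |
| $a_F,\ h_{F,w}$ | average and weighted combination of a draw $F$ | 2, 5 |
| $\mathcal A,\ \mathcal L$ | the corresponding limit classes | 2 |
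| $\Lambda,\ \Gamma$ | the capacity terms | 2 |
| $\tilde u,\ s$ | noisy copy of the centre and its noise level | 3 |
| $er_{\mathcal D},\ \hat{er}^\gamma_S$ | true error and training margin error | 5 |
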